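# The multiple Steiner TSP with order constraints: a dichotomy for linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple Steiner TSP with Order Constraints (MSTSPOC), one seeks a cheapest subgraph that contains, for every salesman, an elementary cycle through his terminals in a prescribed cyclic order. We fix the salesmen and their ordered terminals, let the number $n$ of nodes of the complete graph grow, and consider linear relaxations that may use additional variables but do not depend on the weights. We prove that a relaxation of polynomial size and bounded integrality gap exists if and only if every salesman has at most three terminals, that is, if and only if the order constraints are vacuous. If some salesman has four or more terminals, a gap of at most $g$ requires $\exp(\Omega(n^{1/10}/g^2))-2$ inequalities, even for 0/1 weights. The bound is unconditional. It holds for one salesman with four terminals, and for the shortest two disjoint paths problem, although both are solvable in polynomial time. As a by-product, monotone formulas for non-planarity have size $2^{\Omega(n^{1/10})}$.

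**Keywords** Steiner TSP · Order constraints · Extended formulation · Integrality gap · Disjoint paths

**Mathematics Subject Classification** 90C27 · 90C57 · 52B05 · 68Q17

## 1 Introduction and related works

Let $G=(V,E)$ be an undirected graph with edge weights $w\ge 0$, and let $K$ be a set of salesmen. Salesman $k$ has a cyclically ordered set $T_k$ of at least two *terminals*. A *tour* for $k$ is an elementary cycle that meets these terminals in their order. The Multiple Steiner TSP with Order Constraints (MSTSPOC) asks for an edge set of minimum weight that contains a tour for every salesman.

Three terminals have only one cyclic order up to reversal, so the order begins to matter with four. For example, take the wheel with rim $(1,3,2,4)$ and hub $5$, and one salesman with terminals $(1,2,3,4)$. There is no tour, since the section from $1$ to $2$ would have to cross the section from $3$ to $4$. After adding the edge $12$, the cycle $(1,2,3,5,4)$ is a tour. The same obstruction is present when the hub is replaced by any plane graph drawn inside the rim. We show that no small linear program accounts for all these obstructions, even approximately.

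### 1.1 Previous works and our contributions

The MSTSPOC comes from the design of survivable multilayer networks (Borne et al. 2011). It has a cut formulation (Borne et al. 2013), a layered formulation (Mahjoub et al. 2019) and a path formulation (Gabrel et al. 2020). Mahjoub et al. (2025) study the polytope of the cut formulation on complete graphs and derive several families of facets, which Taktak (2024) uses in a Branch-and-Cut algorithm. These works raise the question of how strong a formulation of moderate size can be.

When the number of terminals is unbounded, NP-hardness suggests a negative answer. With few terminals it suggests nothing. A tour through $t$ terminals amounts to $t$ disjoint paths, and Zhao and Xiao (2026) show that a fixed number of disjoint paths of minimum total weight can be found in polynomial time. For two paths and unit weights, a randomized algorithm was given earlier by Björklund and Husfeldt (2019). One might therefore expect a compact exact formulation for one salesman with a fixed number of terminals.

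We show that there is none from four terminals on, and we classify all fixed families of salesmen. The relaxations considered are on the complete graph with $n$ nodes and do not depend on the weights.

- If some salesman has at least four terminals, every exact extended formulation has $2^{\Omega(n^{1/10})}$ inequalities. Every relaxation of polynomial size has integrality gap $\Omega(n^{1/20}/\sqrt{\log n})$.
- If every salesman has at most three terminals, an explicit relaxation with $O(|K|n^8)$ inequalities has gap $O(|K|)$.

The lower bound also applies to two node-disjoint paths in an undirected graph. To our knowledge, no superpolynomial bound was known for a fixed number of undirected disjoint paths under nonnegative weights, even for exact formulations.

### 1.2 Other related works

Yannakakis (1991) relates extended formulations to nonnegative factorizations, and Braun et al. (2015) extend this relation to approximations. Exponential lower bounds are proved by Fiorini et al. (2015) for the TSP polytope and by Rothvoss (2017) for the matching polytope. The TSP bound does not transfer to our setting by taking the face of Hamiltonian cycles, since selecting that face calls for negative weights.

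The closest works in method are those of Rothvoss (2017) and Göös et al. (2018). Both concern matrices whose entries are a number of witnesses minus one. Both show that a small factorization would make the entries grow too fast with the number of witnesses. We follow this strategy. We also use the probabilistic reading of factorizations (Faenza et al. 2015), and information arguments of the kind developed by Bar-Yossef et al. (2004) and Braverman and Moitra (2013). The connection with monotone formulas is due to Karchmer and Wigderson (1990) and Hrubeš (2012).

The planar obstruction to two disjoint paths is classical (Seymour 1980; Thomassen 1980). The new ingredients here are a plane graph in which the crossing of two paths can be moved by changing only a sparse random set of pieces, and a comparison argument that allows the old and new pieces to intersect.

For three terminals we rely on the theorem of Watkins and Mesner (1967), together with the usual rounding by a distance threshold. The corresponding decision problem is treated by Fleischner and Woeginger (1992). For Steiner tours without order, Baïou and Mahjoub (2002) give a complete linear description on series-parallel graphs.

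### 1.3 Notations

We call $\mathcal T=(T_k)_{k\in K}$ a *pattern*. From now on $G=(V,E)$ is the complete graph on $n$ nodes, and $V$ contains all terminals. A graph is *feasible* if it has a tour for every salesman. A *solution* is a set $F\subseteq E$ such that $(V,F)$ is feasible. Its incidence vector is $\chi^F$, and $\mathrm{opt}(w)$ is the least weight of a solution. We write $y(F)=\sum_{e\in F}y_e$ and $u_+=\max(u,0)$.

### 1.4 Paper organization

Section 2 defines relaxations and states the main theorem. Section 3 presents the valid inequalities on which both of its parts rest. The lower bound is proved in Sect. 4 and the upper bound in Sect. 5. Section 6 concludes, and the Appendix contains the proofs of two auxiliary lemmas.

## 2 Linear relaxations

### 2.1 Size and integrality gap

A *relaxation of size $R$* for $(\mathcal T,n)$ is a system of $R$ linear inequalities, and any number of equations, in variables $y\in\mathbb R^E$ and additional variables $u$. We require that every solution $F$ extend to a point $(\chi^F,u^F)$ satisfying the system. The relaxation has *gap at most $g$* on a class of weights if, for every $w$ in the class, all its points satisfy $w\cdot y\ge \mathrm{opt}(w)/g$. An extended formulation of the convex hull of the solutions has gap $1$.

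**Theorem 1** *There is an absolute constant $c>0$ such that the following hold for every pattern $\mathcal T$.*

1. *Suppose that $|T_k|\ge4$ for some $k$, and that $n\ge n_0(\mathcal T)$. For every $g\ge1$, a relaxation of size $R$ with gap at most $g$ on 0/1 weights satisfies*
$$\ln(R+2)\ \ge\ c\,n^{1/10}/g^2 .$$
2. *Suppose that $|T_k|\le3$ for all $k$. Then there is a relaxation of size $O(|K|n^8)$ with gap at most $1296\,|K|$ on nonnegative weights.*

**Remark 1** The section cut and Steiner cut inequalities of Mahjoub et al. (2025) can be expressed by polynomially many flow constraints. Part 1 therefore applies to the cut formulation with these inequalities, strengthened by any polynomial number of further inequalities and variables. It does not apply to cuts selected after the weights are known.

### 2.2 Associated factorization

The following is the standard argument of Yannakakis (1991) and Braun et al. (2015).

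**Lemma 1** *Given a relaxation of size $R$ with gap at most $g$ on 0/1 weights, there are nonnegative functions $a_t,b_t$ such that*
$$w(F)-1/g=\sum_{t=1}^{R+1}a_t(w)\,b_t(F)$$
*for every solution $F$ and every $w\in\{0,1\}^E$ with $\mathrm{opt}(w)\ge1$.*

*Proof* For $t\le R$, let $b_t(F)$ be the slack of the $t$-th inequality at $(\chi^F,u^F)$, and let $b_{R+1}=1$. The inequality $w\cdot y\ge1/g$ is valid for the relaxation, so Farkas' lemma provides the multipliers $a_t(w)$. □

## 3 Valid inequalities

If a subgraph $H$ of $G$ is not feasible, every solution satisfies the *cover inequality*
$$y(E\setminus E(H))\ge1. \tag{1}$$
We describe two sources of such subgraphs.

### 3.1 Inequalities from plane graphs

A *patch* is a graph with four distinguished nodes $v_1,v_2,v_3,v_4$, its *ports*, that can be drawn without crossings in a disc with the ports on the boundary in this order. A *frame* is a graph $B$ containing the terminals and four nodes $v_1,\dots,v_4$ such that:

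- **(F1)** adding to $B$ disjoint paths from $v_1$ to $v_3$ and from $v_2$ to $v_4$, with new inner nodes, gives a feasible graph;
- **(F2)** $B\cup H$ is infeasible for every patch $H$ that meets $B$ exactly in its ports $v_1,\dots,v_4$.

By (F2), each copy of $B\cup H$ in $G$ with the terminals in their places gives an inequality (1).

**Proposition 1** *If $|T_k|\ge4$ for some $k$, then a frame exists.*

*Proof* Let $t_1,t_2,t_3,t_4$ occur in this order in $T_k$. Draw some feasible graph in a disc, with $t_1,t_3,t_2,t_4$ on the boundary in this order, and with finitely many crossings, each involving two edges. Surround the crossings by small disjoint discs, and subdivide the edges where they meet the boundaries of these discs. Subdivision preserves feasibility.

Consider the small discs one at a time. If the two crossing edges in the current disc can be replaced by a patch so that the graph remains feasible, make this replacement. Otherwise stop.

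The process must stop at some disc. If it did not, we would obtain a feasible graph drawn without crossings. Its tour for $k$ would contain disjoint paths from $t_1$ to $t_2$ and from $t_3$ to $t_4$, contrary to the Jordan curve theorem. When the process stops, delete the two crossing edges of the current disc. The resulting graph satisfies (F1) and (F2). □

### 3.2 Inequalities for three terminals

In this subsection there is one salesman, with terminals $t_1,t_2,t_3$. Let $S$ be a node set containing them. An *$S$-path* is a path with both ends and no inner node in $S$. The *trace* of a graph $H$ on $S$ is the simple graph on $S$ in which two nodes are adjacent when an $S$-path of $H$ joins them. If $H$ has a tour, so does its trace.

We use the following theorem of Watkins and Mesner (1967); see also He et al. (2016, Lemma 2.12).

**Theorem 2** (Watkins and Mesner) *Let $H$ be 2-connected, with no cycle through $t_1,t_2,t_3$. There are disjoint node sets $D_i\ni t_i$ and pairs $N_i=\{\alpha_i,\beta_i\}$, $i=1,2,3$, such that $D_i$ is a union of components of $H-N_i$ and one of the following holds.*

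1. *$\alpha_1=\alpha_2=\alpha_3$, and the $\beta_i$ are all equal or all distinct.*
2. *The six nodes are distinct, and $H-(D_1\cup D_2\cup D_3)$ has two components, one containing the $\alpha_i$ and the other the $\beta_i$.*

No $N_j$ meets a set $D_i$. This needs an argument only in case 1 with distinct $\beta$'s. Suppose that $\beta_j\in D_i$. By 2-connectivity, $\beta_j$ has a neighbour in $D_j$, and this neighbour must be $\beta_i$. Then $\alpha_1$ alone separates $D_i\cup D_j$ from the third terminal, a contradiction.

**Lemma 2** *Let $H$ be a graph without a tour.*

1. *Suppose that every two terminals lie on a common cycle. Then there are pairs $N_1,N_2,N_3$ of non-terminals such that $N_i$ separates $t_i$ from the other terminals, and the trace of $H$ on $\{t_1,t_2,t_3\}\cup N_1\cup N_2\cup N_3$ has no tour.*
2. *In all cases, the trace of $H$ on some set $S$ with $|S|\le9$ has no tour.*

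*Proof* 1. The terminals lie in one block, and paths between nodes of this block stay in it. Apply Theorem 2 to the block. In the trace, all neighbours of $t_i$ belong to $N_i$, so a tour would contain the three paths $\alpha_it_i\beta_i$. In case 1, the node $\alpha_1$ would have degree three. In case 2, the trace has no edge $\alpha_i\beta_j$ with $i\ne j$, and a tour cannot use $\alpha_i\beta_i$, which would close a triangle. The tour would thus pass between the $\alpha$'s and the $\beta$'s exactly three times, which is impossible.

2. By part 1, we may assume that $t_1,t_2$ lie on no common cycle. Then they are separated either by the edge $t_1t_2$ or by a set of at most one node. Let $S$ consist of the terminals and this node, if there is one. The same separation holds in the trace. □

**Proposition 2** *For one salesman with three terminals, there is a relaxation of size $O(n^8)$ that implies all inequalities (1).*

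*Proof* Consider every set $S$ of at most nine nodes containing the terminals, and every graph $\Pi$ on $S$ without a tour. For each pair $u,v\in S$ that is not adjacent in $\Pi$, introduce a flow of value $\mu_{uv}\ge0$ from $u$ to $v$ in $G-(S\setminus\{u,v\})$. Require that $\sum\mu_{uv}=1$, and that the flows of $(S,\Pi)$ together put at most $y_e$ on each edge $e$. This takes $O(n^2)$ inequalities for each of the $O(n^6)$ pairs $(S,\Pi)$.

Every tour contains an $S$-path whose ends are not adjacent in $\Pi$, so the system is a relaxation. If $H$ has no tour, choose $S$ by Lemma 2 and let $\Pi$ be the trace of $H$. Every path in a decomposition of the corresponding flows uses an edge outside $H$. This gives (1). □

## 4 The lower bound

We construct a patch and many pairs of paths that cross it using one, two or three missing edges. We then show that the slacks of these pairs in (1), taken over all placements of the patch in $G$, have no small factorization.

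### 4.1 The patch

Fix an integer $N\ge2$ and put $M=3N^2$. Let $\Gamma$ be the grid graph on $\{0,\dots,3M+3\}\times\{-3,\dots,3\}$. For $\sigma=\pm1$ and $0\le j\le M+1$, define the *anchors*
$$u_j^\sigma=(3j,2\sigma),\qquad\text{except that}\quad u_0^-=(0,3).$$
The anchors $v_1=u_0^-$, $v_2=u_0^+$, $v_3=u_{M+1}^-$, $v_4=u_{M+1}^+$ lie on the boundary of $\Gamma$ in this order.

A *slot* is a pair $s=(\sigma,j)$ with $0\le j\le M$. Its *curves* are the following paths of $\Gamma$ from $u_j^\sigma$ to $u_{j+1}^\sigma$.

- If $s\ne(-,0)$, the *straight* curve is the horizontal segment between these anchors.
- For $0\le j'<j<j''\le M$ with $j''-j'\le3N$, the *detour* with parameters $j',j''$ has the successive corners
$$(3j,2\sigma),\ (3j,\sigma),\ (3j'+2,\sigma),\ (3j'+2,-3\sigma),$$
$$(3j''+1,-3\sigma),\ (3j''+1,\sigma),\ (3j+3,\sigma),\ (3j+3,2\sigma).$$
- For $s=(-,0)$ and $1\le j''\le N$, the *detour* with parameter $j''$ has the corners
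$$(0,3),\ (3j''+1,3),\ (3j''+1,-1),\ (3,-1),\ (3,-2).$$

Each of these curves has $O(N)$ nodes, and none has an anchor as an inner node. We obtain the patch $H_N$ from $\Gamma$ in three steps.

*Widening.* Replace each node of $\Gamma$ by an $(N+1)\times(N+1)$ block of a finer grid. Contract the block of each anchor to a single node, still called an anchor. For each curve, fix $N+1$ internally disjoint paths between its anchors, running side by side through the blocks of its inner nodes. They are straight where the curve is straight and form nested L-shapes where it turns. We call them the *lanes* of the curve. Each has at most $\ell$ inner nodes, for some $\ell=O(N^2)$.

*Padding.* Alongside each edge $uv$ from an anchor $u$ to a non-anchor $v$, draw a new path $u\,x_1\cdots x_\ell$ and all edges $x_iv$. If a lane starts with $uv$ and has $h<\ell$ inner nodes, replace this edge in the lane by $u\,x_1\cdots x_{\ell-h}\,v$. Every lane now has exactly $\ell$ inner nodes, and internally disjoint lanes remain so.

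*Jumps.* For each slot $(\sigma,j)$, attach to $u_j^\sigma$ a further $N+1$ pendant paths with $ell$ new nodes each. We regard them as the lanes of one more curve of this slot, its *jump*. To reach $u_{j+1}^\sigma$, a lane of a jump needs exactly one edge that is missing from $H_N$.

Here and below a lane is identified with the sequence of its $\ell$ non-anchor nodes. The graph $H_N$ is a patch with $O(N^2)$ anchors and $\nu=O(N^5)$ other nodes.

### 4.2 Routings

A *routing* $z$ selects a curve $z_s$ for every slot $s$, in such a way that all lanes of all selected curves are disjoint. Let $J(z)$ be its number of jumps. Taking one lane of each selected curve gives disjoint paths from $v_1$ to $v_3$ and from $v_2$ to $v_4$, with exactly $J(z)$ edges outside $H_N$.

Choose the coordinates of $\theta=(j_1,\dots,j_{3N},p_1,p_2,p_3)$ independently and uniformly, subject to
$$(m-1)N<j_m\le mN,\qquad (h-1)N<p_h\le hN .$$
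Put $j_0=0$, $\sigma_m=(-1)^{m+1}$ and $s_m=(\sigma_m,j_m)$. For $i\in A\subseteq\{1,2,3\}$, define $z_i^A$ as follows.

- For $h\in A$, the slot $s_{p_h}$ receives its jump.
- Every other slot $s_m$ with $m<p_i$ receives the detour with parameters $j_{m-1},j_{m+1}$, or with parameter $j_1$ if $m=0$.
- All remaining slots receive their straight curves.

Informally, the chain of detours carries the crossing of the two paths to the jump at $s_{p_i}$. The other jumps are superfluous.

**Lemma 3** *Each $z_i^A$ is a routing.*

*Proof* The lanes of jumps meet no other lanes. It thus suffices to show that the other selected curves are internally disjoint in $\Gamma$. This is clear for two straight curves.

The only inner nodes of the detour of $s_m$ in rows $\pm2$ are $(3j_{m+1}+1,-2\sigma_m)$ and, if $m\geq 1$, $(3j_{m-1}+2,-2\sigma_m)$. They lie on no straight curves other than those of $s_{m\pm1}$. These are not selected, since $m+1\le p_i$.

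The detours of $s_m$ and $s_{m'}$ use disjoint sets of columns if $m'\ge m+2$. Finally, consider those of $s_m$ and $s_{m+1}$, and put $\sigma=\sigma_m$. They share only the columns from $3j_m+2$ to $3j_{m+1}+1$, where they are confined to the following rows.

| Column | Detour of $s_m$ | Detour of $s_{m+1}$ |
|---|---|---|
| $3j_m+2$ | $-3\sigma$ | from $-\sigma$ to $3\sigma$ |
| strictly between | $\sigma,\ 2\sigma,\ -3\sigma$ | $-\sigma,\ -2\sigma,\ 3\sigma$ |
| $3j_{m+1}+1$ | from $-3\sigma$ to $\sigma$ | $3\sigma$ |

Hence they are disjoint. □

A set of slots $\Delta=\Delta(\theta)$ is *hidden* for $z=z_i^A$ if, for every $\theta$,
$$\Delta\subseteq\{s_m:\ m>p_i\ \text{ or }\ m\in\{p_1,p_2,p_3\}\}\setminus\{s_{p_h}:h\in A\}.$$

**Lemma 4** *If $\Delta$ is hidden for $z=z_i^A$, then $\Pr(s\in\Delta\mid z)\le1/N$ for every slot $s$. If $A\subseteq A'$ and $i\le i'\in A'$, the set of slots where $z$ and $z_{i'}^{A'}$ differ is hidden for $z$.*

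*Proof* Knowing $z$ is equivalent to knowing $p_h$ and $j_{p_h}$ for $h\in A$, and $j_m$ for $m\le p_i$. Given these, the other coordinates of $\theta$ remain independent and uniform.

A slot $s=(\sigma,j)$ can equal $s_m$ only for $m=\lceil j/N\rceil$. If $m=0$, or $m=p_h$ with $h\in A$, then $s\notin\Delta$. Otherwise, if $m>p_i$, the event $s\in\Delta$ requires $j_m=j$. If $m<p_i$, it requires that $h=\lceil m/N\rceil$ lie outside $A$ and that $p_h=m$. Each requirement has probability at most $1/N$. The second assertion follows from the definition of the routings. □

### 4.3 Size of a factorization

A *labelling* is a map $X$ from the non-anchor nodes of $H_N$ to a finite set $\Lambda$. It turns each lane into a string in $\Lambda^\ell$. For a list $L$ of lanes indexed by slots, $X(L)$ denotes the corresponding list of strings.

**Theorem 3** *Let $|\Lambda|\ge\nu^2$ and $0<\rho\le1$. Suppose that nonnegative functions $a_t,b_t$ satisfy*
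$$\sum_{t=1}^r a_t(X)\,b_t(X(L))=J(z)-\rho \tag{2}$$
*whenever $X$ is an injective labelling, $z$ is a routing, and $L$ consists of one lane of each curve $z_s$. Then $\ln(r+1)\ge\rho^2N/(2\cdot468^2)$.*

The rest of this subsection proves Theorem 3. Put
$$\varepsilon=\sqrt{2\ln(r+1)/N}.$$
We use one standard fact from information theory.

**Lemma 5** *Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates with finite ranges, and let $\tau$ be a random variable with at most $r+1$ values. Let $I\subseteq\{1,\dots,m\}$ be independent of $(Z,\tau)$, with $\Pr(i\in I)\le1/N$ for all $i$. If $Z^*$ is a copy of $Z$ independent of everything else, then $(I,\tau,Z_I)$ and $(I,\tau,Z_I^*)$ are at total variation distance at most $\varepsilon/2$.*

*Proof* See Appendix A. □

**The probability space.** Divide each $a_t$ by $3$, and set it to zero on non-injective labellings. Set $b_t$ to zero wherever it is undefined. Choose $X$ uniformly among all labellings. It is injective with probability $\kappa\ge1-\nu^2/(2|\Lambda|)\ge1/2$. For every curve $\gamma$, choose a uniform lane $c(\gamma)$. All these choices are independent of one another and of $\theta$.

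From now on $z$ is one of the random routings $z_i^A$. Define
$$f_z(t)=a_t(X)\,b_t\big((X(c(z_s)))_s\big),\qquad 
\Phi_z(t)=\mathbb E\big[f_z(t)\mid\theta,\ X,\ c(\gamma)\text{ for all jumps }\gamma\big].$$
For a random vector $\Phi\in\mathbb R^r$, put $\|\Phi\|=\mathbb E\sum_t|\Phi(t)|$. By (2),
$$\|\Phi_z\|=\kappa\,(|A|-\rho)/3. \tag{3}$$
We write $\Phi\le_\delta\Phi'$ if $\|(\Phi-\Phi')_+\|\le\delta$.

Since $\sum_tf_z(t)\le1$, we may draw an index $\tau$ which, given all other random choices, equals $t$ with probability $f_z(t)$ and equals $0$ with the remaining probability. Expectation in this enlarged space is denoted by $\mathbb E_z$. The law of the other random choices is unchanged.

Let $\Delta$ be hidden for $z$, and let $Y\in(\Lambda^\ell)^\Delta$. Evaluate $b_t$ on the list that has $Y$ in the slots of $\Delta$ and $X(c(z_s))$ in every other slot $s$. Let $\bar b_t(Y)$ be the mean of this value over the lanes $c(z_s)$ with $s\notin\Delta$ and $z_s$ not a jump. Put $\bar b_0=0$. The function $\bar b_t$ depends on $X$ only through the lanes of the curves $z_s$ with $s\notin\Delta$.

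Put $L=(c(z_s))_{s\in\Delta}$ and $\Phi_z^\Delta(t)=a_t(X)\,\bar b_t(X(L))$. If random quantities $\varphi_t$ do not involve the lane choices that were averaged, and $\varphi_0=0$, then
$$\mathbb E_z\,\varphi_\tau=\mathbb E\sum_{t=1}^r\Phi_z^\Delta(t)\,\varphi_t. \tag{4}$$
Finally, for each $s\in\Delta$, choose independently a *spare lane*, uniformly among the $N$ lanes of $z_s$ other than $c(z_s)$. Let $\tilde L$ be the list of spare lanes.

The next two lemmas say that $\tau$ carries little information about the lanes chosen in hidden slots, and about the labels of randomly chosen alternative lanes.

**Lemma 6** *If $\Delta$ is hidden for $z$, then $\|\Phi_z^\Delta-\Phi_z\|\le\varepsilon$ and*
$$\mathbb E\sum_{t=1}^r a_t(X)\,\big|\bar b_t(X(L))-\bar b_t(X(\tilde L))\big|\le2\varepsilon. \tag{5}$$

*Proof* Condition on $z$, on $X$ and on the chosen lanes of all jumps. The lanes $Z_s=c(z_s)$ of the non-jump slots are independent, and $\Delta$ is independent of $(Z,\tau)$. In this conditional space, $\Phi_z(t)=\Pr(\tau=t)$ and $\Phi_z^\Delta(t)=\Pr(\tau=t\mid\Delta,Z_\Delta)$. By Lemmas 4 and 5, the expected $\ell_1$-distance between these vectors is at most $\varepsilon$. This gives the first assertion.

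Given $\theta$, $X$ and the chosen lanes of the jumps, $\tilde L$ has the same law as $L$. Thus both vectors compared in (5) are within $\varepsilon$ of $\Phi_z$. □

**Lemma 7** *Fix $\theta$, let $\Delta$ be hidden for $z$, and consider either of the following situations.*

- *(a) $L^\circ=\tilde L$, and $\mathcal Z$ consists of the lanes of the curves $z_s$, $s\in\Delta$, other than the lanes $c(z_s)$.*
- *(b) $z'$ is a routing with $z'_s\ne z_s$ for all $s\in\Delta$, $L^\circ=(c(z'_s))_{s\in\Delta}$, and $\mathcal Z$ consists of all lanes of the curves $z'_s$, $s\in\Delta$.*

*Let $\varphi:(\Lambda^\ell)^\Delta\to[0,1]$ be a function determined by $\tau$, the lanes $c(z_s)$ of all slots, the labels of the nodes outside $\mathcal Z$, and independent auxiliary randomness. If $Y^*\in(\Lambda^\ell)^\Delta$ is uniform and independent of everything else, then*
$$\big|\mathbb E_z\,\varphi(X(L^\circ))-\mathbb E_z\,\varphi(Y^*)\big|\le\varepsilon .$$

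*Proof* Condition on all data that determine $\varphi$, except $\tau$. The lanes of $\mathcal Z$ are disjoint, so their strings are independent and uniform. The list $L^\circ$ is independent of these strings and $\tau$, and it contains each lane with probability at most $1/N$. Apply Lemma 5. □

We can now compare different routings. First, adding jumps and moving the crossing forward preserves almost all of $\Phi_z$, term by term.

**Proposition 3** *If $z=z_i^A$ and $z'=z_{i'}^{A'}$ with $A\subseteq A'$ and $i\le i'$, then $\Phi_z\le_{10\varepsilon}\Phi_{z'}$.*

*Proof* For $u,v\ge0$, let $q(u,v)=\min(u,v)/\max(u,v)$, with $q(0,0)=1$, and put $d=1-q$. The function $d$ takes values in $[0,1]$. It satisfies the triangle inequality, because $q(u,x)\ge q(u,v)q(v,x)\ge q(u,v)+q(v,x)-1$. Moreover,
$$(u-v)_+\le u\,d(u,v)\le|u-v|. \tag{6}$$

Let $\Delta$ be the set of slots where $z$ and $z'$ differ. It is hidden for $z$ by Lemma 4. Put $L'=(c(z'_s))_{s\in\Delta}$, and let $Y^*,Y^{**}$ be independent uniform lists of strings. For random lists $Y,Y'$, write
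$$D(Y,Y')=\mathbb E_z\,d\big(\bar b_\tau(Y),\bar b_\tau(Y')\big).$$
The lanes on whose labels $\bar b_t$ depends belong to curves of both $z$ and $z'$. They are therefore disjoint from $\mathcal Z$ in both situations of Lemma 7. We obtain successively
$$
\begin{aligned}
D(X(L),X(\tilde L))&\le2\varepsilon &&\text{by (4), (5) and (6)},\\
D(X(L),Y^*)&\le3\varepsilon &&\text{by Lemma 7(a)},\\
D(Y^*,Y^{**})&\le6\varepsilon &&\text{by the triangle inequality},\\
D(Y^*,X(L'))&\le7\varepsilon &&\text{by Lemma 7(b)},\\
D(X(L),X(L'))&\le10\varepsilon &&\text{by the triangle inequality}.
\end{aligned}
$$
The lanes of $L$ and $L'$ may intersect. This does not affect the fourth line, in which $X(L)$ does not appear and $Y^*$ is the auxiliary randomness.

Now $\Phi_z(t)$ and $\Phi_{z'}(t)$ are the conditional expectations of $a_t(X)\bar b_t(X(L))$ and $a_t(X)\bar b_t(X(L'))$, given $\theta$, $X$ and the chosen lanes of all jumps. Jensen's inequality, (6) and (4) give
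$$\|(\Phi_z-\Phi_{z'})_+\|\le\mathbb E\sum_{t=1}^r a_t(X)\big(\bar b_t(X(L))-\bar b_t(X(L'))\big)_+\le D(X(L),X(L'))\le10\varepsilon.\qquad\square$$

Write $\Phi_i$, $\Phi_{ih}$ and $\Phi_{123}$ for the vectors of the routings $z_i^{\{i\}}$, $z_i^{\{i,h\}}$ and $z_3^{\{1,2,3\}}$. The order of the indices in $\Phi_{ih}$ matters. Minima and maxima of vectors are taken coordinatewise.

**Proposition 4** *If $\{i,h,h'\}=\{1,2,3\}$, then $\min(\Phi_{ih},\Phi_{ih'})\le_{6\varepsilon}\Phi_i$.*

*Proof* Put $z^0=z_i^{\{i\}}$, $z^1=z_i^{\{i,h\}}$ and $\Delta=\{s_{p_{h'}}\}$. The set $\Delta$ is hidden for both routings. They select the same curve in this slot, so we can use the same $L$ and $\tilde L$ for both. Let $\bar b_t^{\,0}$ and $\bar b_t^{\,1}$ be their averaged functions. If $L'$ is the chosen lane of the jump of this slot, then $\Phi_{ih'}(t)=a_t(X)\,\bar b_t^{\,0}(X(L'))$. Define
$$\varphi_t(Y)=\frac{\Big(\min\big(\bar b_t^{\,1}(X(L)),\ \bar b_t^{\,0}(Y)\big)-\bar b_t^{\,0}(X(L))\Big)_+}{\bar b_t^{\,1}(X(L))}\ \in[0,1],$$
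with value $0$ when the denominator vanishes.

The function $\varphi_\tau$ meets the conditions of Lemma 7 for $z^1$, in situation (a) and in situation (b) with $z'=z_i^{\{i,h'\}}$. Use (4), then both parts of Lemma 7, and finally (4) together with (5) for $z^0$. This gives
$$\Big\|\big(\min(\Phi_{z^1}^\Delta,\Phi_{ih'})-\Phi_{z^0}^\Delta\big)_+\Big\|
=\mathbb E_{z^1}\varphi_\tau(X(L'))
\le\mathbb E_{z^1}\varphi_\tau(X(\tilde L))+2\varepsilon\le4\varepsilon .$$
By Lemma 6, replacing $\Phi_{z^1}^\Delta$ by $\Phi_{ih}$ and $\Phi_{z^0}^\Delta$ by $\Phi_i$ costs at most $2\varepsilon$. □

*Proof of Theorem 3* Since all entries are nonnegative,
$$\Phi_{12}+\Phi_{13}+\Phi_{23}\le\max(\Phi_{12},\Phi_{13},\Phi_{23})+\min(\Phi_{12},\Phi_{13})+\min(\Phi_{12},\Phi_{23})+\min(\Phi_{13},\Phi_{23}).$$
Propositions 3 and 4 bound the four terms on the right:
$$
\begin{aligned}
\max(\Phi_{12},\Phi_{13},\Phi_{23})&\le_{30\varepsilon}\Phi_{123},\\
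\min(\Phi_{12},\Phi_{13})&\le_{6\varepsilon}\Phi_1,\\
\min(\Phi_{12},\Phi_{23})&\le_{10\varepsilon}\min(\Phi_{21},\Phi_{23})\le_{6\varepsilon}\Phi_2,\\
\min(\Phi_{13},\Phi_{23})&\le_{20\varepsilon}\min(\Phi_{31},\Phi_{32})\le_{6\varepsilon}\Phi_3.
\end{aligned}
$$
Taking norms and using (3), we obtain
$$\kappa(2-\rho)\le\frac{\kappa(3-\rho)}3+\kappa(1-\rho)+78\varepsilon .$$
Thus $\kappa\rho\le234\varepsilon$. Since $\kappa\ge1/2$, it follows that $\rho\le468\varepsilon$, which is the required bound. □

### 4.4 Proof of Theorem 1, part 1, and consequences

Take a frame $B$ from Proposition 1 and identify its nodes $v_1,\dots,v_4$ with the ports of $H_N$. Place the nodes of $B$ and the other anchors at fixed distinct nodes of $G$, with the terminals in their places. Let $\Lambda$ be the set of remaining nodes. For $n\ge n_0(\mathcal T)$ we have $|V(B)|\le n/2$. Since $\nu=O(N^5)$, we can choose $N=\Omega(n^{1/10})$, with an absolute constant, such that $|\Lambda|\ge\nu^2$.

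An injective labelling $X$ gives a copy of $B\cup H_N$ in $G$. Let $w^X$ be $0$ on its edges and $1$ elsewhere. By (F2), $\mathrm{opt}(w^X)\ge1$.

A list $Y$ of strings with distinct entries, one string for each slot, describes two disjoint paths through the anchors. Together with $B$, they form a solution $F(Y)$ by (F1). This solution depends on $Y$ alone. If $L$ is a choice of lanes for a routing $z$, then
$$w^X\big(F(X(L))\big)=J(z).$$
Lemma 1 therefore gives (2) with $r=R+1$ and $\rho=1/g$, and Theorem 3 completes the proof. □

Only the existence of a frame was used, so the argument covers other requirements too.

**Corollary 1** *Consider either of the following properties of a graph on $n$ nodes:*

- *it has node-disjoint paths from $v_1$ to $v_3$ and from $v_2$ to $v_4$, for four given nodes;*
- *it is not planar.*

*For large $n$, the bound in part 1 of Theorem 1 holds for the problem of finding a minimum-weight subgraph of $G$ with this property. Moreover, every monotone formula in the edge variables that decides the property has $2^{\Omega(n^{1/10})}$ leaves.*

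*Proof* For the first property, four isolated ports form a frame. For the second, take the wheel with rim $(v_1,v_2,v_3,v_4)$. Its union with a patch is planar, while adding the two paths gives a subdivision of $K_5$. This proves the first assertion.

Let $F$ range over the edge sets with the property, and $H$ over those without it. A monotone formula with $S$ leaves partitions the pairs $(F,H)$ into at most $S$ product sets $Q$, each with an edge $e_Q$ that lies in $F\setminus H$ throughout $Q$ (Karchmer and Wigderson 1990). As in Hrubeš (2012),
$$|F\setminus H|-1=\sum_Q\sum_{e\ne e_Q}\mathbf 1[(F,H)\in Q]\ \mathbf 1[e\in F]\ \mathbf 1[e\notin H].$$
This gives (2) with $\rho=1$ and $r\le Sn^2$. □

## 5 Salesmen with at most three terminals

We now show that, for three terminals, the cover inequalities determine the optimum up to a constant factor.

**Theorem 4** *Consider one salesman with three terminals. If $y\ge0$ satisfies all inequalities (1) and $w\ge0$, then there is a tour of weight at most $1296\,w\cdot y$.*

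Subdivide each edge $e$ into two edges of weight $w_e/2$ and *value* $y_e$. This preserves the weights of tours, the number $\zeta=w\cdot y$, and the inequalities (1). The terminals are now pairwise non-adjacent. Fix $\lambda>48\zeta$.

We maintain two graphs $H^-\subseteq H^+$ on a common node set. Initially $H^-$ has no edges and $H^+$ has all edges. An edge of $H^+$ outside $H^-$ may be *bought*, that is, added to $H^-$. It may also be *discarded*, that is, deleted from $H^+$.

**Lemma 8** *Let $U$ be a node set and $v\notin U$. Let $P_1,\dots,P_q$, $q\ge0$, be internally disjoint paths of $H^-$ from $U$ to $v$, each with at least one inner node and with no inner node in $U$. One can buy edges of total weight at most $\max(q,1)\lambda$, and discard edges of total value at most $2\zeta/\lambda$, so that one of the following holds.*

- *(a) $H^-$ has $q+1$ internally disjoint paths from $U$ to $v$.*
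- *(b) There are inner nodes $x_i$ of $P_i$ such that $\{x_1,\dots,x_q\}$ separates $U$ from $v$ in $H^+$. Moreover, any $q$ nodes outside $U\cup\{v\}$ that separate $U$ from $v$ in $H^-$ lie on the subpaths of the $P_i$ from $x_i$ to $v$.*

*Proof* See Appendix B. □

*Proof of Theorem 4* We apply Lemma 8 at most $6+3+15=24$ times, in three phases. The discarded edges have total value at most $48\zeta/\lambda<1$. By (1), some tour avoids all of them.

*Phase 1.* For each pair of terminals, apply the lemma with $q=0$ and then with $q=1$. Outcome (b) cannot occur, since $H^+$ retains a tour. Afterwards, every two terminals lie on a common cycle of $H^-$.

*Phase 2.* For $i=1,2,3$ in turn, let $U$ consist of the two terminals other than $t_i$. A cycle of $H^-$ through $t_i$ and another terminal provides two paths from $U$ to $t_i$. Apply the lemma with $q=2$. In outcome (a), $H^-$ has a tour by part 1 of Lemma 2, and we stop.

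In outcome (b), let $C$ be the component of $H^+-\{x_1,x_2\}$ containing $t_i$. *Reduce* both graphs by replacing $C$ with the single node $t_i$ and two new edges $x_1t_i$, $x_2t_i$.

A cycle through two terminals that meets $C$ traverses it along one path from $x_1$ to $x_2$, which we may replace by $x_1t_ix_2$. Thus the conclusion of Phase 1 persists, and the tour avoiding all discarded edges yields a tour of $H^+$ at every stage. Conversely, the new edges can be expanded into the corresponding subpaths of $P_1,P_2$. Hence a tour of $H^-$ at any stage yields a tour made of bought edges.

After the reduction, $t_i$ has the following property:

> $(*)$ It has exactly two neighbours, the same in both graphs. They form the only pair of non-terminals that separates it from the other terminals in $H^-$.

Indeed, a pair that separates after the reduction also separates before it, so outcome (b) forces it to be $\{x_1,x_2\}$.

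Property $(*)$ survives a later reduction at another terminal $t_j$. The component removed then contains neither $t_i$ nor its neighbours. A path from $t_i$ that enters this component can instead be ended at $t_j$ by a new edge. Thus no new separating pair appears.

*Phase 3.* Let $S$ consist of the terminals and their neighbours. For each of the at most $15$ pairs $u,v$ of non-terminals in $S$, apply the lemma with $q=0$ to the graphs obtained by deleting $S\setminus\{u,v\}$. Afterwards, $H^-$ and $H^+$ have the same trace on $S$. This trace has a tour, since $H^+$ does.

Suppose that $H^-$ has no tour. By $(*)$, the pairs $N_i$ in part 1 of Lemma 2 are the neighbourhoods of the terminals. The trace of $H^-$ on $S$ then has no tour, a contradiction.

The bought edges therefore contain a tour. Their weight is at most $(6+6+15)\lambda=27\lambda$. Letting $\lambda$ decrease to $48\zeta$ gives the result. □

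*Proof of Theorem 1, part 2* Impose $0\le y\le1$. For each salesman with three terminals, add the system of Proposition 2. For each salesman with two terminals, require a flow of value $2$ between them, with capacity $y_e$ on each edge $e$ and capacity $1$ on every other node. This is a relaxation of size $O(|K|n^8)$.

Let $y$ satisfy it. A salesman with two terminals has a tour of weight at most $w\cdot y$, by the integrality of minimum-cost flows. A salesman with three terminals has a tour of weight at most $1296\,w\cdot y$, by Theorem 4. The union of these tours is a solution of weight at most $1296|K|\,w\cdot y$. □

## 6 Conclusion

For a fixed pattern on complete graphs, the MSTSPOC has weight-independent linear relaxations of polynomial size and bounded gap exactly when its order constraints are vacuous. A single salesman with four terminals already forces a polynomial gap. The cause is the family of cover inequalities arising from plane graphs, which suggests generating these inequalities dynamically in Branch-and-Cut algorithms.

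We have not optimized the exponent $1/10$ or the constant $1296$. We do not know whether one salesman with three terminals admits a compact formulation that is exact for nonnegative weights. Our lower bound also leaves open semidefinite relaxations, and relaxations written for a given planar input graph.

## A Appendix: Proof of Lemma 5

Write $\mathrm I$ for mutual information, measured with natural logarithms. For a fixed set $S$, the chain rule and the independence of the $Z_i$ give
$$\mathrm I(\tau;Z_S)=\sum_{i\in S}\mathrm I\big(\tau;Z_i\mid Z_{S\cap\{1,\dots,i-1\}}\big)\le\sum_{i\in S}\mathrm I(\tau;Z_i\mid Z_1,\dots,Z_{i-1}).$$
Averaging over $S=I$ yields
$$\mathrm I(\tau;Z_I\mid I)\le\frac{\mathrm I(\tau;Z)}N\le\frac{\ln(r+1)}N.$$
The left side is the relative entropy between the two laws in the statement. By Pinsker's inequality, their total variation distance is at most $\sqrt{\ln(r+1)/(2N)}=\varepsilon/2$. □

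## B Appendix: Proof of Lemma 8

Build the usual flow network of $H^+$. Merge $U$ into a source and take $v$ as the sink. Replace each other node $x$ by an arc $x'x''$ of capacity one. Replace each edge $xu$ by arcs $x''u'$ and $u''x'$ of infinite capacity, omitting arcs that enter the source or leave the sink. The paths $P_i$ define a flow of value $q$.

In the residual network, give length $w_e$ to the arcs of each edge $e$ outside $H^-$, and length zero to all other arcs. Let $\delta$ denote distance from the source. If $\delta(v)\le\lambda$, buy the edges of a shortest augmenting path. This gives (a).

Otherwise, let $W=\{\delta\le\xi\}$ for some $\xi\in[0,\lambda)$. If $\xi$ is uniform, an arc of length $w_e$ leaves $W$ with probability at most $w_e/\lambda$. We can therefore fix $\xi$ so that the edges outside $H^-$ with an arc leaving $W$ have total value at most $2\zeta/\lambda$. Discard them.

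Now no residual arc leaves $W$, so $W$ defines a minimum cut. This cut consists of one arc $x_i'x_i''$ on each $P_i$, and $\{x_1,\dots,x_q\}$ separates $U$ from $v$ in $H^+$.

No discarded edge had an arc inside $W$. To see this, note that $\delta(u')\le\delta(u'')$ for every split node $u$. Indeed, if $u$ carries flow, there is a residual arc $u''u'$ of length zero. Otherwise $u''$ can be entered only from $u'$. Hence, if $x''u'$ left $W$, then $u''\notin W$, and the opposite arc was not inside $W$ either.

The shortest residual paths to the nodes $x_i'$ lie inside $W$, so they are still available. Buy their edges, of total weight at most $q\lambda$. Each $x_i'$ is now reachable from the source in the residual network of $H^-$.

Let $Q$ be a set of $q$ nodes outside $U\cup\{v\}$ that separates $U$ from $v$ in $H^-$. It has one node on each $P_i$ and defines a minimum cut of the network of $H^-$. No residual arc leaves the source side of this cut, so that side contains every $x_i'$. Each $P_i$ leaves the source side exactly once and does not return. Its node in $Q$ is therefore $x_i$ or a later node, which proves (b). □

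## References

Baïou M, Mahjoub AR (2002) The Steiner traveling salesman polytope and related polyhedra. SIAM J Optim 13(2):498–507

Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. J Comput Syst Sci 68(4):702–732

Björklund A, Husfeldt T (2019) Shortest two disjoint paths in polynomial time. SIAM J Comput 48(6):1698–1710

Borne S, Gabrel V, Mahjoub AR, Taktak R (2011) Multilayer survivable optical network design. In: INOC 2011, pp. 170–175. Springer

Borne S, Mahjoub AR, Taktak R (2013) A branch-and-cut algorithm for the multiple Steiner TSP with order constraints. Electron Notes Discrete Math 41:487–494

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). Math Oper Res 40(3):756–772

Braverman M, Moitra A (2013) An information complexity approach to extended formulations. In: STOC 2013, pp. 161–170

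Faenza Y, Fiorini S, Grappe R, Tiwary HR (2015) Extended formulations, nonnegative factorizations, and randomized communication protocols. Math Program 153:75–94

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. J ACM 62(2):17

Fleischner H, Woeginger GJ (1992) Detecting cycles through three fixed vertices in a graph. Inf Process Lett 42(1):29–33

Gabrel V, Mahjoub AR, Taktak R, Uchoa E (2020) The multiple Steiner TSP with order constraints: complexity and optimization algorithms. Soft Comput 24(23):17957–17968

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. SIAM J Comput 47(1):241–269

He D, Wang Y, Yu X (2016) The Kelmans–Seymour conjecture IV: a proof. arXiv:1612.07189

Hrubeš P (2012) On the nonnegative rank of distance matrices. Inf Process Lett 112(11):457–461

Karchmer M, Wigderson A (1990) Monotone circuits for connectivity require super-logarithmic depth. SIAM J Discrete Math 3(2):255–265

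Mahjoub AR, Taktak R, Uchoa E (2019) A layered compact formulation for the multiple Steiner TSP with order constraints. In: CoDIT 2019, pp. 1462–1467. IEEE

Mahjoub AR, Taktak R, Uchoa E (2025) The multiple Steiner TSP with cyclic order on terminals: valid inequalities and polyhedra. J Comb Optim 49:89

Rothvoss T (2017) The matching polytope has exponential extension complexity. J ACM 64(6):41

Seymour PD (1980) Disjoint paths in graphs. Discrete Math 29(3):293–309

Taktak R (2024) A branch-and-cut algorithm for the multiple Steiner TSP with order constraints. Ann Oper Res

Thomassen C (1980) 2-linked graphs. Eur J Comb 1(4):371–378

Watkins ME, Mesner DM (1967) Cycles and connectivity in graphs. Can J Math 19:1319–1328

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43(3):441–466

Zhao J, Xiao M (2026) Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867
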